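# A sharp upper bound on the least singular value of almost square matrices with i.i.d. isotropic rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the least singular value of an $N\times n$ matrix, $N\ge n$, can be when its rows are independent copies of an isotropic random vector. We show that its mean square is at most $(1+C\nu^{-1/4})(\sqrt N-\sqrt{n-1})^2$, where $\nu=\min(n,N-n+1)$. No independence of coordinates, higher moments or anti-concentration is assumed. Gaussian rows attain this order for all $N\ge n$, and attain the leading constant as $\nu\to\infty$. Thus, for identically distributed samples, no regularity assumption can push lower bounds of Srivastava–Vershynin type beyond this value, even when $N/n\to1$. For square matrices we obtain the order $n^{-1/2}$, previously known for independent entries. As a consequence, a square matrix with i.i.d. rows of any distribution has condition number at least $cn$ with probability $0.99$. These statements fail for independent rows that are not identically distributed. The proofs resample a few rows and study the linear relations that this creates.

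## 1. Introduction

### 1.1. The lower edge problem

Let $X_1,X_2,\ldots$ be independent copies of a random vector $X$ in $\mathbb R^n$. For $N\ge n$, let $\Gamma_N$ be the matrix with rows $X_1,\ldots,X_N$, and put
$$
A_N=\Gamma_N^T\Gamma_N=\sum_{i=1}^N X_iX_i^T,\qquad \Sigma_N=\frac1N A_N .
$$
We denote singular values by $s_1\ge s_2\ge\cdots$, so that $\lambda_{\min}(A_N)=s_n(\Gamma_N)^2$.

Suppose that $X$ is isotropic, meaning that $\mathbb E XX^T=I$. Srivastava and Vershynin [SV, Theorem 1.5] proved that if the one-dimensional marginals of $X$ have bounded moments of order $2+\eta$, then
$$
\mathbb E\lambda_{\min}(\Sigma_N)\ge1-\varepsilon\qquad\text{for } N\gtrsim \varepsilon^{-2-2/\eta}n .
$$
They also gave a bound for arbitrary $N$ and $n$, and compared it with the Bai–Yin edge $(1-\sqrt{n/N})^2$ of matrices with i.i.d. entries [BY].

The rate was improved in [KM, O, Y]. Chafaï and Tikhomirov [CT] reached the Bai–Yin edge under a concentration assumption on projections, and Webb and Lynch-Davies [WL] found the sharp leading term for sub-Gaussian rows. For i.i.d. sub-Gaussian entries, Rudelson and Vershynin [RV2] proved that
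$$
s_n(\Gamma_N)\gtrsim\sqrt N-\sqrt{n-1}\tag{1.1}
$$
with high probability, all the way down to $N=n$.

A feature of [SV] is that the coordinates of $X$ may be dependent. This leaves much freedom in the choice of a distribution, and one can ask *whether some distribution does better than* (1.1). Our main interest is the regime $N/n\to1$. There the Bai–Yin edge tends to zero, and an additive estimate of the form $\lambda_{\min}(\Sigma_N)\le(1-\sqrt{n/N})^2+o(1)$ does not even determine the order of magnitude.

### 1.2. An upper bound for all distributions

We show that the answer is negative. Our only assumption on the distribution is the normalization
$$
\mathbb E XX^T\preceq I.\tag{1.2}
$$
Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 1.1 (Smallest eigenvalue).** *Let $N\ge n\ge1$, and let $X_1,\ldots,X_N$ be i.i.d. random vectors in $\mathbb R^n$ satisfying (1.2). Put $\nu=\min(n,N-n+1)$. Then*
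$$
\mathbb E\lambda_{\min}(A_N)\le\bigl(1+C\nu^{-1/4}\bigr)\bigl(\sqrt N-\sqrt{n-1}\bigr)^2.\tag{1.3}
$$
*Moreover, for every $\theta\in(0,1]$,*
$$
\mathbb P\Bigl\{\lambda_{\min}(A_N)\ge(1+\theta)\bigl(\sqrt N-\sqrt{n-1}\bigr)^2\Bigr\}\le\frac{C}{\theta^2\sqrt\nu}.\tag{1.4}
$$

For example, $\mathbb E\lambda_{\min}(A_n)\le C/n$. If $N-n\to\infty$, however slowly, and $N/n\to1$, then
$$
\mathbb E\lambda_{\min}(A_N)\le(1+o(1))\frac{(N-n)^2}{4n}.
$$
The constant $1/4$ here is optimal; see Section 1.5. We do not claim that the power of $\nu$ in (1.3) is optimal.

### 1.3. Tails and intermediate singular values

At the cost of a constant factor, we obtain an exponential tail. It applies to all singular values near the bottom of the spectrum.

**Theorem 1.2 (Exponential tail).** *Under the assumptions of Theorem 1.1, let $1\le j\le n$. Then*
$$
\mathbb P\Bigl\{s_j(\Gamma_N)\ge\frac t{\sqrt N}\Bigr\}\le e^{-t/5000}\qquad\text{for } 340(N-j+1)\le t\le2N .
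$$

Upper bounds of this kind for Gaussian matrices go back to Edelman [E] and Szarek [Sz]. Rudelson and Vershynin [RV1] proved that $s_n(\Gamma_n)=O(n^{-1/2})$ for i.i.d. sub-Gaussian entries. In that setting, Nguyen and Vu [NV] obtained an exponential tail, and Wei [W] treated intermediate singular values. Tatarko [T] extended the bound $O(n^{-1/2})$ to i.i.d. entries with two moments. Recently, Polavarapu and Fernandez [PF] studied intermediate singular values under second-moment and anti-concentration assumptions. Theorem 1.2 requires neither independent entries nor anti-concentration, and its constants do not depend on the distribution.

*Remark (Distribution-free bounds).* The closest result for general distributions that we know in the literature is due to Mourtada [M1, Corollary 1]. For i.i.d. isotropic rows it gives $\mathbb E\operatorname{tr}A_N^{-1}\ge n/(N-n+1)$. When $N=n$, this is consistent with $\lambda_{\min}(A_n)\asymp1$, because many eigenvalues could share the trace. Excluding such an accumulation of eigenvalues is the main difficulty here.

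### 1.4. Condition numbers

The condition number $s_1/s_n$ is invariant under scaling, and for it even (1.2) can be dropped.

**Corollary 1.3 (Condition number).** *Let $N\ge n$, and let the rows of $\Gamma_N$ be i.i.d. with an arbitrary distribution in $\mathbb R^n$. For every $u\ge1$, with probability at least $1-3e^{-u}$,*
$$
s_n(\Gamma_N)\le\frac{C\sqrt u\,(N-n+1+u)}{N}\,s_1(\Gamma_N).
$$

In particular, every square matrix with i.i.d. rows has condition number at least $cn$ with probability $0.99$. This is the order of the Gaussian condition number [E].

### 1.5. Optimality

**The order and the constant.** For standard Gaussian rows, Gordon's inequality gives $\mathbb Es_n(\Gamma_N)\ge\sqrt N-\sqrt n$; see [DS]. In the square case, Edelman's bound [E] reads
$$
\mathbb P\{s_n(\Gamma_n)\le\delta/\sqrt n\}\le\delta,\qquad\delta>0.\tag{1.5}
$$
Together with Theorem 1.1, these show that the supremum of $\mathbb E\lambda_{\min}(A_N)$ over isotropic distributions is of order $(\sqrt N-\sqrt{n-1})^2$ for all $N\ge n$. It is asymptotic to this value as $\nu\to\infty$.

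**The tail.** Let $N=n$, let $t$ divide $n$, and split the coordinates into $t$ blocks of size $h=n/t$. Choose a block uniformly at random, and let $X$ be $\sqrt t$ times a standard Gaussian vector supported on that block. Then $X$ is isotropic. Every block receives exactly $h$ rows with probability
$$
\frac{n!}{(h!)^t\,t^n}\ge(e\sqrt h)^{-t}.
$$
Applying (1.5) to each block with $\delta=1/2$, we get
$$
\mathbb P\Bigl\{s_n(\Gamma_n)\ge\frac t{2\sqrt n}\Bigr\}\ge\bigl(2e\sqrt{n/t}\bigr)^{-t}.
$$
For these $t$, the exponent in Theorem 1.2 is therefore optimal up to a factor $C\log(en/t)$, and up to a constant when $t\asymp n$. In particular, a tail $e^{-ct^2}$ is impossible.

**Identical distribution.** The results of [SV] allow the independent rows to have different laws. Ours do not. Let
$$
X_i=e_i+\delta^{-1/2}\chi_ig_i,\qquad i=1,\ldots,n,
$$
where $\chi_i$ is Bernoulli with mean $\delta$, the vector $g_i$ is standard Gaussian in $e_i^\perp$, and all these variables are independent. Each $X_i$ is isotropic, but $\Gamma_n=I$ with probability $(1-\delta)^n$, which tends to $1$ as $\delta\to0$.

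On the other hand, $\lambda_{\min}(A_n)\le\langle X_n,x\rangle^2$ for a unit vector $x$ orthogonal to the other rows. Hence the supremum of $\mathbb E\lambda_{\min}(A_n)$ equals $1$ over independent isotropic rows, whereas it is of order $1/n$ over i.i.d. isotropic rows.

### 1.6. The argument: Completing a matrix twice

We sketch the idea for $N=n$. As in [RV1], we test the inverse matrix on a unit vector $x$ orthogonal to $X_1,\ldots,X_{n-1}$.

Suppose that *both* $X_n$ and $X_{n+1}$ complete these $n-1$ rows to a matrix with least singular value at least $\rho$. Expand $x$ in each of the two bases. The coefficient vectors $z,z'$ have norm at most $1/\rho$. Also $z_n\langle X_n,x\rangle=1$, so typically $|z_n|\gtrsim1$ by (1.2).

Subtracting the two expansions gives a linear relation among $X_1,\ldots,X_{n+1}$. The row $X_n$ carries a fraction at least $c\rho^2$ of its squared norm. By exchangeability, a given row carries on average a fraction $1/(n+1)$. So the double completion is unlikely unless $\rho^2\lesssim1/n$.

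The probability that both completions succeed is at least the square of the probability that one does. This last step is a familiar decoupling device; see for instance [CTV].

For the sharp constant we use the lower Stieltjes transform $\operatorname{tr}(A_N-\ell I)^{-1}$ and its rank-one updates, as in [BSS, SV]. We combine these with the leave-one-out Jensen inequality used by Mourtada for $\ell\le0$ [M1, M2]. When $\ell>0$, deleting a row may move an eigenvalue across $\ell$, and this produces terms of the wrong sign. A second double completion shows that their total expected size is $O(\sqrt{N-n+1})$ at a fixed relative distance from the spectrum. The main terms have size $N-n+1$.

### 1.7. Organization of the paper

Theorem 1.2 is proved in Section 2, and the tail bound (1.4) in Section 3. Section 4 combines them to obtain (1.3), and deduces Corollary 1.3.

## 2. The exponential tail

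For a positive semidefinite matrix $T$, let $\lambda_r(T)$ be its $r$th largest eigenvalue and let $e_r(T)$ be the sum of its principal $r\times r$ minors. Since $e_r(T)$ is the $r$th elementary symmetric function of the eigenvalues,
$$
\lambda_r(T)^r\le e_r(T).\tag{2.1}
$$

Consider matrices $B$, $Y$, $Y'$ with $n$ columns and with $N-m$, $m$, $m$ rows respectively. Set
$$
\Gamma=\begin{pmatrix}B\\Y\end{pmatrix},\qquad
\Gamma'=\begin{pmatrix}B\\Y'\end{pmatrix},\qquad
\widetilde\Gamma=\begin{pmatrix}B\\Y\\Y'\end{pmatrix}.
$$
Let $P$ be the orthogonal projection of $\mathbb R^{N+m}$ onto $\ker\widetilde\Gamma^T$, the space of linear relations among the rows. Let $S$ be the set of indices of the rows of $Y$, and let $P_S$ be the corresponding principal submatrix of $P$.

Our first lemma is deterministic.

**Lemma 2.1 (Two completions give concentrated relations).** *Let $\tau,u>0$. Let $H$ be the span of the eigenvectors of $\Gamma^T\Gamma$ with eigenvalues at least $\tau$, and define $H'$ in the same way from $\Gamma'$. Suppose that $V\subseteq\ker B\cap H\cap H'$ is a subspace of dimension at least $r$, and that $\|Yx\|_2^2\le u\|x\|_2^2$ on $V$. Then*
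$$
\lambda_r(P_S)\ge\frac{\tau}{4u}.
$$

*Proof.* For $x\in V$ put $z=\Gamma(\Gamma^T\Gamma)^{-1}x$, with the inverse taken on $H$. Then $\Gamma^Tz=x$ and $\|z\|_2^2\le\|x\|_2^2/\tau$. Define $z'$ similarly from $\Gamma'$.

Extend $z$ and $z'$ by zeros to vectors indexed by the rows of $\widetilde\Gamma$, and let $\zeta=z-z'$. Then
$$
\widetilde\Gamma^T\zeta=0,\qquad\|\zeta\|_2^2\le\frac4\tau\|x\|_2^2,\qquad\zeta_S=z_S.
$$
Since $Bx=0$,
$$
\|x\|_2^2=\langle z,\Gamma x\rangle=\langle z_S,Yx\rangle\le\sqrt u\,\|\zeta_S\|_2\|x\|_2 .
$$
So the linear map $x\mapsto\zeta$ is injective. Its image is a subspace of the range of $P$ on which $\|\zeta_S\|_2^2\ge\frac\tau{4u}\|\zeta\|_2^2$.

If $\Pi$ is the coordinate projection onto $S$, the min-max principle gives $\lambda_r(P\Pi P)\ge\tau/(4u)$. The matrices $P\Pi P$ and $P_S$ have the same nonzero eigenvalues. ∎

From now on the rows of $\widetilde\Gamma$ are independent copies of $X$, and $1\le r\le m$.

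**Lemma 2.2 (New rows are small on a fixed subspace).** *Let $F\subseteq\mathbb R^n$ be a fixed subspace with $r\le\dim F\le m$, and let $D$ be the restriction of $Y$ to $F$. Under (1.2), for every $u>0$,*
$$
\mathbb P\{s_r(D)^2\ge u\}\le\Bigl(\frac{em^2}{ru}\Bigr)^r .
$$

*Proof.* The diagonal entries of $DD^T$ are independent, and their expectations are at most $\dim F\le m$. By Hadamard's inequality, each principal $r\times r$ minor has expectation at most $m^r$. Hence
$$
\mathbb Ee_r(DD^T)\le\binom mr m^r\le(em^2/r)^r.
$$
Now use (2.1) and Markov's inequality. ∎

**Lemma 2.3 (Relations are spread out).** *For every $v>0$,*
$$
\mathbb P\{\operatorname{rank}P\le2m,\ \lambda_r(P_S)\ge v\}\le\Bigl(\frac{2em^2}{rNv}\Bigr)^r .
$$

*Proof.* The event $\mathcal R=\{\operatorname{rank}P\le2m\}$ is invariant under permutations of the rows. On this event,
$$
e_r(P)=\binom{\operatorname{rank}P}{r}\le(2em/r)^r.
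$$
By exchangeability, all principal $r\times r$ minors of $P$ have the same expectation on $\mathcal R$. Therefore
$$
\mathbb E\,e_r(P_S)\mathbf 1_{\mathcal R}
=\frac{\binom mr}{\binom{N+m}r}\,\mathbb E\,e_r(P)\mathbf 1_{\mathcal R}
\le\Bigl(\frac mN\Bigr)^r\Bigl(\frac{2em}r\Bigr)^r .
$$
Again (2.1) and Markov's inequality finish the proof. ∎

*Proof of Theorem 1.2.* Put
$$
\tau=t^2/N,\qquad r=\lfloor t/340\rfloor,\qquad m=4r,\qquad u=16e^2r .
$$
The assumptions on $t$ give $r\ge N-j+1$ and $m<N$. Let $p=\mathbb P\{s_j(\Gamma)^2\ge\tau\}$, and let $\mathcal G$ be the event that $s_j(\Gamma)^2\ge\tau$ and $s_j(\Gamma')^2\ge\tau$. Given $B$, the matrices $\Gamma$ and $\Gamma'$ are independent and have the same law. Jensen's inequality therefore gives
$$
\mathbb P(\mathcal G)\ge p^2.
$$

Choose a subspace $F\subseteq\ker B$ of dimension $m-(N-n)$, measurably in $B$. This dimension lies between $r$ and $m$. Let $D$ be the restriction of $Y$ to $F$.

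Suppose that $\mathcal G$ occurs and that $s_r(D)^2<u$. Then $\|Yx\|_2^2\le u\|x\|_2^2$ on a subspace of $F$ of codimension at most $r-1$. The spaces $H$ and $H'$ have codimension at most $n-j$ in $\mathbb R^n$. The intersection $V$ of these three spaces satisfies
$$
\dim V\ge m-(N-n)-(r-1)-2(n-j)\ge3r-2(N-j)\ge r .
$$
Lemma 2.1 gives $\lambda_r(P_S)\ge\tau/(4u)$. We also have $\operatorname{rank}P\le N+m-j\le2m$.

Apply Lemma 2.2 conditionally on $B$, and Lemma 2.3 with $v=\tau/(4u)$. This yields
$$
p^2\le\Bigl(\frac{em^2}{ru}\Bigr)^r+\Bigl(\frac{8em^2u}{rt^2}\Bigr)^r
=e^{-r}+\Bigl(\frac{2048e^3r^2}{t^2}\Bigr)^r\le2e^{-r},
$$
because $2048e^4<340^2$. Since $r\ge1$ and $r\ge t/680$, we conclude that $p\le e^{-r/7}\le e^{-t/5000}$. ∎

## 3. The sharp constant

In this section and the next we write
$$
k=N-n+1,\qquad a=\sqrt N-\sqrt{n-1},\qquad\text{so that}\quad\frac k{2\sqrt N}\le a\le\frac k{\sqrt N}.\tag{3.1}
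$$
The Cauchy–Binet formula gives $\mathbb E\det A_N=\binom Nn n!\,\det(\mathbb EXX^T)\le N^n$. Hence we have the crude bound
$$
\mathbb P\{\lambda_{\min}(A_N)\ge\tau\}\le(N/\tau)^n,\qquad\tau>0.\tag{3.2}
$$
The following estimate is effective close to the edge.

**Theorem 3.1 (Tail near the edge).** *Under the assumptions of Theorem 1.1, let $J$ be an integer with $1\le J\le\min(k,n/2)$, and let $\varepsilon\in(0,1)$. Then*
$$
\mathbb P\Bigl\{\lambda_{\min}(A_N)\ge\frac{(\sqrt N-\sqrt{n-2J})^2}{1-\varepsilon}\Bigr\}\le\frac{3k}{J^2}+\frac{6\sqrt k}{J\varepsilon}.
$$

Let us first deduce (1.4) from it.

*Proof of (1.4).* Put $\varepsilon=\theta/7$, so that $(1+\varepsilon)^2/(1-\varepsilon)\le1+\theta$. It is enough to show that
$$
\mathbb P\Bigl\{\lambda_{\min}(A_N)\ge\frac{(1+\varepsilon)^2a^2}{1-\varepsilon}\Bigr\}\le\frac{504}{\varepsilon^2\sqrt\nu},
$$
and we may assume that $\varepsilon^2\sqrt\nu\ge6$.

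If $\varepsilon a>\sqrt n$, then $(1+\varepsilon)a>\sqrt N$. By (3.2), the probability is then at most $(1-\varepsilon)^n\le1/(\varepsilon n)$, which suffices.

Otherwise put $J=\lfloor\varepsilon a\sqrt n/2\rfloor$. Then $J\le n/2$, and $J\le k$ by (3.1). Since $N\le2\max(k,n)$, we have $kn/N\ge\nu/2$, and (3.1) gives $a\sqrt n\ge\sqrt{k\nu}/3$. It follows that $J\ge1$ and $J\ge\varepsilon\sqrt{k\nu}/12$. Finally,
$$
\sqrt N-\sqrt{n-2J}\le a+\frac{2J}{\sqrt n}\le(1+\varepsilon)a .
$$
Theorem 3.1 now bounds the probability by $432/(\varepsilon^2\nu)+72/(\varepsilon^2\sqrt\nu)$. ∎

### 3.1. A recursion in the sample size

Fix $\tau>0$ and $\varepsilon\in(0,1)$, and put $\ell=(1-\varepsilon)\tau$. Call a $K\times n$ matrix $\Gamma$ *good* if $A=\Gamma^T\Gamma\succeq\tau I$. Adding rows preserves this property. For a good matrix define
$$
R=(A-\ell I)^{-1},\qquad f(\Gamma)=\operatorname{tr}R,\qquad M=M(\Gamma)=I-\Gamma R\Gamma^T .
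$$
Since $AR=I+\ell R$,
$$
\operatorname{tr}M=K-n-\ell f(\Gamma).\tag{3.3}
$$

Let $x_j$ be the $j$th row of $\Gamma$. A superscript $(j)$ will refer to the matrix with this row deleted; the other rows keep their labels. If $\Gamma^{(j)}$ is good, the Sherman–Morrison formula gives
$$
M_{jj}=\frac1{1+x_j^TR^{(j)}x_j}>0,\qquad R^{(j)}=R+\frac{Rx_jx_j^TR}{M_{jj}}.\tag{3.4}
$$
If $\Gamma^{(j)}$ is not good, then $M_{jj}$ may be negative. We measure this by
$$
\omega_j(\Gamma)=\begin{cases}\max(-M_{jj},0),&\Gamma\text{ good},\\0,&\text{otherwise.}\end{cases}
$$
For a good matrix, $\|R\|\le1/(\varepsilon\tau)$ and $\|M\|\le1/\varepsilon$, so all expectations below are finite.

**Theorem 3.2 (Negative diagonal entries).** *Let $K\ge n$, and let the rows of $\Gamma_K$ be i.i.d. with an arbitrary distribution. Then*
$$
W_K:=\mathbb E\sum_{j=1}^K\omega_j(\Gamma_K)\le\frac{2\sqrt{K-n+1}}{\varepsilon}.
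$$

We prove this in Section 3.2.

*Proof of Theorem 3.1.* Take $\ell=(\sqrt N-\sqrt{n-2J})^2$ and $\tau=\ell/(1-\varepsilon)$. For $K\ge N$, let $G_K$ be the event that $\Gamma_K$ is good, and set
$$
p_K=\mathbb P(G_K),\qquad F_K=\mathbb E\,\ell f(\Gamma_K)\mathbf 1_{G_K}\ge0.
$$
The sequence $p_K$ is nondecreasing, and we need to bound $p_N$. By (3.3) and exchangeability,
$$
(K-n)p_K-F_K=K\,\mathbb E\,M_{KK}(\Gamma_K)\mathbf 1_{G_K}.\tag{3.5}
$$
The right side is at least $-W_K$. In particular,
$$
F_N\le N-n+W_N.\tag{3.6}
$$

Now let $K>N$. On $G_{K-1}$ put $q=X_K^T(A_{K-1}-\ell I)^{-1}X_K$ and $f=f(\Gamma_{K-1})$. By (3.4),
$$
M_{KK}(\Gamma_K)\mathbf 1_{G_K}\ge\frac{\mathbf 1_{G_{K-1}}}{1+q}-\omega_K(\Gamma_K).
$$
Assumption (1.2) gives $\mathbb E[q\mid\Gamma_{K-1}]\le f$. By Jensen's inequality and the arithmetic-geometric mean inequality, on $G_{K-1}$ we have
$$
\mathbb E\Bigl[\frac K{1+q}\Bigm|\Gamma_{K-1}\Bigr]\ge\frac N{1+f}\ge2\sqrt{N\ell}-\ell-\ell f .
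$$
Our choice of $\ell$ makes $2\sqrt{N\ell}-\ell=N-n+2J$. Substituting into (3.5), we obtain the recursion
$$
(N-n+2J)\,p_{K-1}\le(K-n)\,p_K+F_{K-1}-F_K+W_K.\tag{3.7}
$$

Sum (3.7) over $K=N+1,\ldots,N+J$, and put $Z=p_N+\cdots+p_{N+J-1}$. In this range $K-n\le N-n+J$, and $p_{N+1}+\cdots+p_{N+J}\le Z+1$. The terms $F_K$ telescope. Using (3.6), Theorem 3.2 and $J\le k$, we get
$$
JZ\le(N-n+J)+(N-n)+\sum_{K=N}^{N+J}W_K
\le3k+(J+1)\frac{2\sqrt{2k}}\varepsilon\le3k+\frac{6J\sqrt k}\varepsilon .
$$
Since $Z\ge Jp_N$, the theorem follows. ∎

### 3.2. Control of the negative entries

Theorem 3.2 rests on two deterministic lemmas. For a good matrix $\Gamma$, let $P=I-\Gamma A^{-1}\Gamma^T$. As in Section 2, this is the projection onto the space of linear relations among the rows.

**Lemma 3.3 (Deleting one row).** *Suppose that $\Gamma^{(j)}$ is good. Then:*

1. *$M^{(j)}_{ii}=M_{ii}-M_{ij}^2/M_{jj}$ for $i\ne j$;*
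2. *$M_{jj}\ge\varepsilon P_{jj}$;*
3. *$\sum_i M_{ij}^2/M_{jj}\le1/\varepsilon$.*

*Proof.* Part 1 follows from the second formula in (3.4), since $M_{ij}=-x_i^TRx_j$ for $i\neq j$.

For part 2, the first formula in (3.4) with $\ell$ replaced by $0$ gives
$$
P_{jj}=\frac1{1+x_j^T(A^{(j)})^{-1}x_j}.
$$
Since $A^{(j)}\succeq\tau I$, we have $A^{(j)}-\ell I\succeq\varepsilon A^{(j)}$. Thus $R^{(j)}\preceq\varepsilon^{-1}(A^{(j)})^{-1}$, and comparing the two formulas proves part 2.

For part 3, sum part 1 over $i\ne j$ and use (3.3):
$$
\sum_i\frac{M_{ij}^2}{M_{jj}}=\operatorname{tr}M-\operatorname{tr}M^{(j)}=1+\ell\operatorname{tr}(R^{(j)}-R).
$$
The matrix $R^{(j)}-R$ is positive semidefinite and has rank at most one. Its trace therefore equals its norm, which is at most $\|R^{(j)}\|\le1/(\varepsilon\tau)$. So the sum is at most $1+(1-\varepsilon)/\varepsilon=1/\varepsilon$. ∎

**Lemma 3.4 (Deleting either of two rows).** *For $K\ge n$ and every $(K+1)\times n$ matrix $\Gamma$,*
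$$
\sum_{i\ne j}\omega_i(\Gamma^{(j)})\,\omega_j(\Gamma^{(i)})\le\frac{4(K-n+1)}{\varepsilon^2},
$$
*where the sum is over ordered pairs.*

*Proof.* Let $U$ be the set of $j$ for which $\Gamma^{(j)}$ is good. Only pairs $i,j\in U$ contribute. We may assume that $U$ is nonempty, and then $\Gamma$ is good.

The matrix $Q=P-M=\Gamma(R-A^{-1})\Gamma^T$ is positive semidefinite. For $i\in U$ we have $M_{ii}>0$, and hence $Q_{ii}\le P_{ii}$. So for $i,j\in U$,
$$
|M_{ij}|\le\sqrt{P_{ii}P_{jj}}+\sqrt{Q_{ii}Q_{jj}}\le2\sqrt{P_{ii}P_{jj}} .
$$
For distinct $i,j\in U$, parts 1 and 2 of Lemma 3.3 now give
$$
\omega_i(\Gamma^{(j)})\le\frac{M_{ij}^2}{M_{jj}},\qquad
\omega_j(\Gamma^{(i)})\le\frac{M_{ij}^2}{M_{ii}}\le\frac{4P_{jj}}\varepsilon .
$$
Multiply these bounds, sum over $i$ using part 3, and then sum over $j$. The result is at most $4\varepsilon^{-2}\operatorname{tr}P$, and $\operatorname{tr}P=K+1-n$. ∎

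*Proof of Theorem 3.2.* Let $g=\mathbb E[\omega_K(\Gamma_K)\mid X_1,\ldots,X_{K-1}]$. By exchangeability, $W_K=K\,\mathbb Eg$.

Complete the first $K-1$ rows once by $X_K$ and once by $X_{K+1}$. The two completions are conditionally independent, so
$$
\mathbb Eg^2=\mathbb E\,\omega_K\bigl(\Gamma_{K+1}^{(K+1)}\bigr)\,\omega_{K+1}\bigl(\Gamma_{K+1}^{(K)}\bigr).
$$
For $\Gamma=\Gamma_{K+1}$, each of the $K(K+1)$ terms in Lemma 3.4 has this same expectation. Therefore
$$
W_K^2\le K^2\,\mathbb Eg^2\le\frac{4(K-n+1)}{\varepsilon^2}.\qquad∎
$$

## 4. The expectation and the condition number

It remains to integrate the tail bounds, and to remove the normalization (1.2) for the condition number.

*Proof of (1.3).* If $n=1$, then $\mathbb EA_N\le N=a^2$. Let $n\ge2$, and write
$$
\mathbb E\lambda_{\min}(A_N)\le a^2+\int_{a^2}^\infty\mathbb P\{\lambda_{\min}(A_N)\ge\tau\}\,d\tau .
$$
Put $\tau_0=(340k)^2/N$. By (3.1), $2a^2\le\tau_0\le Ca^2$. We cover the domain of integration by four ranges, of which the third may be empty.

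On $[a^2,2a^2]$, estimate (1.4) bounds the integral by
$$
a^2\int_0^1\min\bigl(1,C\theta^{-2}\nu^{-1/2}\bigr)\,d\theta\le Ca^2\nu^{-1/4}.
$$

On $[2a^2,\tau_0]$, the same estimate with $\theta=1$ bounds it by $Ca^2\nu^{-1/2}$.

On $[\tau_0,4N]$, we apply Theorem 1.2 with $j=n$ and $t=\sqrt{N\tau}$. By (3.1), the integral is at most
$$
\frac1N\int_0^\infty2te^{-t/5000}\,dt\le\frac CN\le\frac{Ca^2}{k^2}.
$$

On $[4N,\infty)$, estimate (3.2) bounds it by $4^{1-n}N$. Since $N\le kn$, (3.1) gives $N\le4n^2a^2$. So this part is at most $Ca^2/n$.

Each of the four contributions is at most $Ca^2\nu^{-1/4}$. This completes the proof of Theorem 1.1. ∎

*Proof of Corollary 1.3.* We may assume that $k+u\le N/5000$, since otherwise the claim follows from $s_n\le s_1$. Let $L\ge0$ be the smallest number such that $\mathbb P\{s_1(\Gamma_N)^2\le L\}\ge e^{-u}$. Then
$$
\mathbb P\{s_1(\Gamma_N)^2<L\}\le e^{-u}.\tag{4.1}
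$$

Call a row *long* if $\|X_i\|_2^2>L$. Let $\pi$ be the probability that a given row is long, and let $b$ be the number of long rows. No row is long when $s_1^2\le L$. Hence $(1-\pi)^N\ge e^{-u}$, and so $N\pi\le u$. It follows that $\mathbb E2^b\le e^u$ and
$$
\mathbb P\{b\ge3u\}\le(e/8)^u\le e^{-u}.\tag{4.2}
$$

Let $\widetilde X$ have the law of $X$ conditioned on not being long, and put $\sigma=\|\mathbb E\widetilde X\widetilde X^T\|$. We claim that
$$
\sigma\le4uL/N.\tag{4.3}
$$
This is clear if $L=0$. Otherwise let $v$ be a unit eigenvector for $\sigma$, and let $\xi_i$ be independent copies of $\langle\widetilde X,v\rangle^2/L\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$
e^{-u}\le\mathbb P\{s_1(\Gamma_N)^2\le L\mid b=0\}\le\mathbb P\Bigl\{\sum_{i=1}^N\xi_i\le1\Bigr\}\le\exp\Bigl(1-\frac{N\sigma}{2L}\Bigr).
$$
This proves (4.3).

Now condition on the positions and values of the long rows, and assume that $b<3u$. Then $b<n$ and $b\le N/2$. Choose a subspace of dimension $n-b$ orthogonal to all the long rows.

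The other rows, restricted to this subspace, form an $(N-b)\times(n-b)$ matrix whose least singular value is at least $s_n(\Gamma_N)$. Its rows are i.i.d., with second moment matrix at most $\sigma I$. If $\sigma=0$, then $s_n(\Gamma_N)=0$ almost surely.

If $\sigma>0$, divide this matrix by $\sqrt\sigma$ and apply Theorem 1.2 with $t=340k+5000u\le N$. With conditional probability at least $1-e^{-u}$,
$$
s_n(\Gamma_N)\le t\sqrt{\frac\sigma{N-b}}\le\frac{t\sqrt{8uL}}N .
$$
Together with (4.1) and (4.2), this proves the corollary. ∎
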